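\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{rema}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\set}{\mathrm{set}}
\newcommand{\pt}{\mathrm{pt}}
\newcommand{\spn}{\mathop{\mathrm{span}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{EXACT RATES FOR QUADRATIC MINIMAX WITH SINGULAR DESIGNS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimizers of the largest of $k$ quadratic risks when the covariates of each environment lie in a fixed subspace. We assume $n$ observations per environment, bounded fourth moments, and Gram matrices that are well conditioned on these subspaces. For every choice of coordinate subspaces we determine two minimax rates, one for estimating the whole solution set and one for estimating a single point of it. Both have the form $n^{-1/2^{h+1}}$, where the integer $h$ depends on which covariates are active in which environments. For the set, $h$ is the length of a chain of environments. For a point, it is the height that two independent walks can reach. We then show that powers of two are not the rule for general subspaces. There is a design with seven environments and five covariates for which the minimax rate of estimating a point is exactly $n^{-3/32}$. We apply the results to knock-out experiments in structural equation models.
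\end{abstract}

\section{Introduction}
Data from several environments are often fitted by minimizing the largest of their risks. \citet{kw} study this problem for quadratic risks, with no model linking response and covariates. They distinguish two goals: that the estimated points approach the solution set, and that the whole set is recovered. Their consistency theorem gives no rate and excludes a null set of second moments. That set contains every case in which some environment has a singular Gram matrix. Such cases arise by design, for example when an experiment switches a covariate off or varies two covariates only in a fixed proportion. We ask how well the two goals can be met there, for the classical convex form of the problem.

The closest earlier work concerns error bounds. \citet{wp} showed that a system of convex quadratic inequalities has a H\"older error bound with exponent $2^{-d}$, where $d$ is its degree of singularity. \citet{ylp} recently extended this theory. For $k$ inequalities in $p$ variables, each a strongly convex function of an affine map, they obtain the exponent $2^{-\min(k,p)}$. The repeated squaring in our simplest lower bound is the standard example of this literature; see also \citet{sturm}. In statistics, \citet{cht} obtain rates for set estimators from a growth condition on the criterion, and \citet{ms} give limit theory for minimax estimators under quadratic growth.

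These results concern one fixed system or population. A minimax rate requires bounds that are uniform in the coefficients, with matching lower bounds for the design at hand. Moreover, an error bound measures how far an almost feasible point can be from the solution set. An estimator of a single minimizer may choose its point, and is defeated only if no point is near the solution sets of all plausible populations. This leads to different exponents. We find both exponents for every coordinate design, and we show that for other subspaces the exponent for a point need not be a power of two.

Section~\ref{sec:problem} sets up the problem and section~\ref{sec:results} states the results. Section~\ref{sec:sem} treats knock-out experiments. The two theorems are proved in sections~\ref{sec:proof1} and~\ref{sec:proof2}.

\section{The problem}\label{sec:problem}
Environment $u\in\{1,\dots,k\}$ consists of a response $Y_u$ and covariates $X_u\in\R^p$. Its risk is $R_u(\beta)=\E[(Y_u-\beta^TX_u)^2]$. The target is
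$$\B=\arg\min_{\beta\in\R^p}\bigvee_{u=1}^kR_u(\beta).$$
It depends only on the vector $\theta$ of second moments of all environments.

A \emph{design} $V=(V_1,\dots,V_k)$ is a list of subspaces that together span $\R^p$. Let $P_u$ be the orthogonal projection onto $V_u$. For $K\ge3$, let $\Theta_K$ be the set of $\theta$ for which
$$R_u(\beta)=\sigma_u^2+(\beta-\beta^u)^TG^u(\beta-\beta^u),$$
$$K^{-1}P_u\preccurlyeq G^u\preccurlyeq KP_u,\qquad \beta^u\in V_u,\qquad \|\beta^u\|\le K,\qquad 0\le\sigma_u^2\le K.$$
Let $\mathcal P_K$ be the set of laws with $\theta\in\Theta_K$ and $\E\|(X_u,Y_u)\|^4\le K(\E\|(X_u,Y_u)\|^2)^2$ for all $u$. Centred Gaussian laws satisfy the last condition. Under any law in $\mathcal P_K$ we have $X_u\in V_u$ a.s., and $\B$ is non-empty, compact and convex.

We observe $n$ i.i.d. samples from each environment, independently across environments. Write $d_H$ for the Hausdorff distance and $d(\beta,\B)$ for the distance from a point to a set.

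\begin{defin}
Let $r_{\set}(n)$ be the infimum of those $r$ for which some estimator $\hat B$ has $d_H(\hat B,\B)\le r$ with probability at least $9/10$ under every law in $\mathcal P_K$. Define $r_{\pt}(n)$ in the same way, with an estimator $\hat\beta$ and the event $d(\hat\beta,\B)\le r$.
\end{defin}

The design is fixed as $n\to\infty$. The constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, may depend on $V$ and $K$. By the \emph{plug-in set} we mean the exact $\arg\min$ of the largest empirical risk.

\begin{rema}
\citet{kw} search a list of candidates, each built from one or two risks. This list can miss the minimizer. If $R_u(\beta)=1+\|\beta-\beta^u\|^2$ and $\beta^1,\beta^2,\beta^3$ form an equilateral triangle, the candidates are the vertices and the midpoints of the sides, while the minimizer is the centre. The discrepancy survives small perturbations. We therefore work with the exact $\arg\min$ and do not use their consistency theorem.
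\end{rema}

\section{Rates for the population minimizers}\label{sec:results}
\subsection{Coordinate designs}
In a \emph{coordinate design}, $V_u$ is spanned by the basis vectors $e_x$, $x\in S_u$, where $S_u\subset\{1,\dots,p\}$ is the set of active covariates. We say that $u$ \emph{contains} $x$ if $x\in S_u$.

\begin{defin}
A \emph{chain} of length $h$ is a sequence $u_1,x_1,\dots,u_h,x_h$ in which $u_j$ contains $x_j$, contains $x_{j-1}$ if $j\ge2$, and contains none of $x_{j+1},\dots,x_h$. It is \emph{anchored} if some environment $w\ne u_1$ contains none of $x_2,\dots,x_h$. Let $h_{\set}$ be the largest length of an anchored chain, or $0$ if there is none.
\end{defin}

For the second invariant we add a dummy covariate $0$, contained in every environment. A \emph{grading} gives each covariate an integer $\ell(x)\ge0$, with $\ell(0)=0$. The grade $\ell(u)$ of an environment is the largest grade of a covariate that it contains.

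\begin{defin}
A \emph{walk} is a sequence $0=x_0,u_1,x_1,\dots,u_r,x_r$ in which $u_j$ contains $x_{j-1}$ and $x_j$, and $\ell(u_j)\le\ell(x_{j-1})+1$. If equality holds, $u_j$ is a \emph{lift} of the walk. Two walks are \emph{independent} if no environment is a lift of both. Let $h_{\pt}$ be the largest $h\ge0$ such that, for some grading, two independent walks end at the same covariate of grade $h$.
\end{defin}

Grade $j$ stands for an uncertainty of order $n^{-1/2^{j+1}}$. A lift takes the square root of the uncertainty, but it passes on information from one side only. To move every minimizer, one needs a walk from each side.

\begin{thm}\label{thm:coord}
For every coordinate design and all sufficiently large $K$,
$$r_{\set}(n)\asymp n^{-1/2^{h_{\set}+1}},\qquad r_{\pt}(n)\asymp n^{-1/2^{h_{\pt}+1}}.$$
The plug-in set attains the first rate.
\end{thm}

Some examples, with $k\ge2$:
\begin{itemize}
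\item If all covariates are active everywhere, then $h_{\set}=h_{\pt}=1$. Both rates are $n^{-1/4}$.
\item If the $S_u$ are disjoint, then $h_{\set}=1$ and $h_{\pt}=0$.
\item For the \emph{path design} $S_u=\{u,u+1\}$, we have $h_{\set}=k-1$ and $h_{\pt}=\lfloor k/2\rfloor$. Environment $1$ anchors the chain formed by the others, and two walks climb towards the middle from opposite sides. These values cannot be exceeded, since an anchored chain uses $h+1$ environments and two independent walks use at least $2h$.
\item If all $|S_u|=2$, the design is a graph and its chains are its simple paths. After adding one isolated edge, $h_{\set}$ is the length of the longest path. Computing $h_{\set}$ is therefore NP-hard.
\end{itemize}

\subsection{Arbitrary subspaces}
No choice of subspaces gives slower rates than the path design.

\begin{prop}\label{prop:general}
For every design and every $K\ge3$,
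$$r_{\set}(n)=O\big(n^{-1/2^k}\big),\qquad r_{\pt}(n)=O\big(n^{-1/2^{\lfloor k/2\rfloor+1}}\big).$$
The map $\theta\mapsto\B$ is continuous on $\Theta_K$ in the Hausdorff distance.
\end{prop}

Theorem~\ref{thm:coord} and the error bounds cited above suggest that the exponent is always a power of two. This is false.

\begin{thm}\label{thm:example}
Let $p=5$, $k=7$ and
\begin{gather*}
V_1=V_2=\spn\{e_1-e_3\},\qquad V_3=\spn\{e_1-e_3,\,e_2-e_4\},\\
V_4=\spn\{e_1,e_2\},\quad V_5=\spn\{e_3,e_4\},\quad V_6=\spn\{e_3,e_5\},\quad V_7=\R^5.
\end{gather*}
For all sufficiently large $K$, $r_{\pt}(n)\asymp n^{-3/32}$.
\end{thm}

The exponent comes from a trade-off. Environments $1$ and $2$ leave $\beta_1-\beta_3$ uncertain by $t=n^{-1/4}$. Environments $3$, $4$ and $5$ can pass this on to both $\beta_3$ and $\beta_2-\beta_4$, but they can move the two independently only while the product of the displacements is $O(t^{3/2})$. Moving $\beta_5$ requires both. The best balance is $t^{3/4}$ for each, and a last square root gives $t^{3/8}$.

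\begin{rema}
The lower bounds use two Gaussian populations that differ only in their noise variances. By continuity they remain valid when $\Theta_K$ is replaced by a dense subset. Discarding exceptional parameters within a design therefore does not improve the rates.
\end{rema}

\begin{rema}
We make no claim about the computational cost of the point estimators. We also leave open whether the exponent of $r_{\set}$ is a power of two for all subspaces.
\end{rema}

\section{An application to knock-outs in structural equation models}\label{sec:sem}
\citet{kw} consider models of the form $(Y,X)^T=B(Y,X)^T+\epsilon+A$, in which the shift $A$ varies between environments. They show that the worst risk over a class of shifts is the largest of the $k$ observed risks, so that its minimizers form the set $\B$.

Our lower bounds hold within these models. They use $X_u\sim N(0,G^u)$ and $Y_u=(\beta^u)^TX_u+N(0,\sigma_u^2)$ with $\sigma_u^2\ge1$. Take $B=0$, let $\epsilon$ be standard normal in the response and zero in the covariates, and put everything else into an independent Gaussian shift. A covariate outside $S_u$ is held at zero, or knocked out, in environment $u$.

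\begin{prop}
Let $1\le s<p$, and suppose there is exactly one environment for each set of at most $s$ knocked-out covariates. For all sufficiently large $K$,
$$r_{\set}(n)\asymp r_{\pt}(n)\asymp n^{-1/2^{s+1}}.$$
\end{prop}
\begin{proof}
In an anchored chain, the distinct environments $u_1$ and $w$ both knock out $x_2,\dots,x_h$. Hence $h-1\le s-1$, and $h_{\set}\le s$. Now let $\ell(j)=j$ for $j\le s$, and give all other covariates grade $0$. For $j=1,\dots,s$, one walk reaches covariate $j$ through the environment that knocks out $\{j+1,\dots,s\}$. A second does so through the environment that knocks out $\{j+1,\dots,s+1\}$. They are independent, so $h_{\pt}\ge s$. Since $r_{\pt}\le r_{\set}$, Theorem~\ref{thm:coord} gives the claim.
\end{proof}

In terms of the accuracy, each increase of $s$ by one thus squares the sample size needed per environment.

\section{Proof of Theorem \ref{thm:coord}}\label{sec:proof1}
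We begin with notation and three lemmas. The first two hold for every design.

For $0<\delta<1$ put $t_j=\delta^{1/2^j}$, so that $t_0=\delta$ and $t_j^2=t_{j-1}$. For $\theta\in\Theta_K$ let $q_u=R_u-\min_\beta\bigvee_wR_w(\beta)$. Then $\bigvee_uq_u\ge0$ everywhere, and $\B$ is the set where all $q_u\le0$. These sets lie in one fixed ball, so the minimal value is Lipschitz in $\theta$. If $\|\theta-\theta'\|\le\delta$, then $q_u-q_u'$ is therefore a quadratic function of $P_u\beta$ with coefficients $O(\delta)$. Define, within $\Theta_K$,
$$\omega_{\set}(\delta)=\sup_{\|\theta-\theta'\|\le\delta}d_H(\B(\theta),\B(\theta')),\qquad
\omega_{\pt}(\delta)=\sup_{\mathrm{diam}\,\mathcal A\le\delta}\ \min_\beta\ \sup_{\theta\in\mathcal A}d(\beta,\B(\theta)).$$
Helly's theorem says that compact convex sets in $\R^p$ have a common point if every $p+1$ of them do. Applied to the closed neighbourhoods of the sets $\B(\theta)$, it shows that families $\mathcal A$ with at most $p+1$ members suffice in $\omega_{\pt}$.

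A \emph{test pair} consists of two systems $(q_u)$ and $(q_u')$, given for all small $\delta$, with the following properties.
\begin{itemize}
\item Each $q_u$ is a quadratic function of $P_u\beta$ with bounded coefficients. Its Hessian is positive definite on $V_u$ and does not depend on $\delta$.
\item Each $q_u'-q_u$ is a constant of absolute value at most $2\delta$.
\item The systems $q_u\le0$ ($u\le k$) and $q_u'\le0$ ($u\le k$) are each solvable.
\end{itemize}
The minimizers $\B$ of $\bigvee_uq_u$ then solve the first system, and the minimizers $\B'$ of $\bigvee_uq_u'$ solve the second. The next lemma is the usual reduction to a modulus of continuity and to two hypotheses \citep{dl,tsy}.

\begin{lemma}\label{lem:reduce}
We have $r_{\set}(n)\le\omega_{\set}(Cn^{-1/2})$ and $r_{\pt}(n)\le\omega_{\pt}(Cn^{-1/2})$. For large $n$ the plug-in set obeys the first bound, with $\omega_{\set}$ taken over $\Theta_{2K}$. Conversely, for any test pair, large $K$, large $n$ and $\delta=cn^{-1/2}$,
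$$r_{\set}(n)\ge\tfrac12d_H(\B,\B'),\qquad r_{\pt}(n)\ge\tfrac12\min_{\beta\in\B,\,\beta'\in\B'}\|\beta-\beta'\|.$$
\end{lemma}
\begin{proof}
By Chebyshev's inequality, the empirical moments satisfy $\|\hat\theta-\theta\|\le Cn^{-1/2}$ with probability at least $9/10$. Partition the moment space into cubes of side $n^{-1/2}$. Let $\mathcal A$ be the set of points of $\Theta_K$ within $Cn^{-1/2}$ of the cube containing $\hat\theta$. If it is non-empty, output the solution set of one member, or a point attaining the minimum in the definition of $\omega_{\pt}$. This gives the upper bounds. Since $X_u\in V_u$ a.s., on the same event $\hat\theta\in\Theta_{2K}$ for large $n$, which covers the plug-in set.

For the lower bounds, add one constant to all functions of the test pair so that all their minima are at least $1$. They become the risks of Gaussian laws as in section~\ref{sec:sem}, which lie in $\mathcal P_K$ for large $K$. The two populations differ only in the $\sigma_u^2$, so the Kullback--Leibler divergence between the samples is $O(n\delta^2)$. For small $c$, their total variation distance is at most $1/2$. If $r$ is below the stated bound, the two events of success are disjoint. They cannot both have probability $9/10$.
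\end{proof}

We bound the moduli by contradiction, along a sequence of instances with $\delta\to0$. We pass to subsequences on which all finite choices are constant and each ratio that we consider converges in $[0,\infty]$. The notation $A\ll A'$ means $A=o(A')$.

\begin{lemma}\label{lem:mid}
Let $\|\theta-\theta'\|\le\delta$, $y\in\B(\theta)$, $y'\in\B(\theta')$, $m=(y+y')/2$ and $\rho_u=\|P_u(y'-y)\|$. Then
\begin{equation}\label{eq:mid}
q_u(m)\vee q_u'(m)\le C\delta-c\rho_u^2.
\end{equation}
If $\rho_u^2\gg\delta$ for all $u\ne u^*$, then $\rho_{u^*}=O(\delta)$.
\end{lemma}
\begin{proof}
Both functions are at most $C\delta$ at $y$ and at $y'$, so \eqref{eq:mid} follows from strong convexity on $V_u$. Under the second hypothesis, $q_u(m)$ and $q_u'(m)$ are negative for $u\ne u^*$. Hence $q_{u^*}(m)\ge0$ and $q'_{u^*}(m)\ge0$, and
$$0\le q_{u^*}(m)-q_{u^*}(y)+q'_{u^*}(m)-q'_{u^*}(y')\le-c\rho_{u^*}^2+C\delta\rho_{u^*}.$$
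\end{proof}

The \emph{vertices} of a walk are its covariates and environments. A walk is \emph{rising} if their grades never decrease.

\begin{lemma}\label{lem:rise}
Suppose that two independent walks end at the same covariate of grade $h\ge1$. Then, for some grading, two independent rising walks do so.
\end{lemma}
\begin{proof}
Three operations keep walks valid and create no new lifts: replacing $\ell$ by $\min(\ell,h)$, giving grade $0$ to covariates on neither walk, and cutting out the part of a walk between two occurrences of an environment. We may thus assume that all grades are at most $h$. We establish the following property for $j=0,\dots,h-1$:
\begin{quote}
$(P_j)$ In each walk, the vertices of grade at most $j$ form an initial segment along which the grade does not decrease.
\end{quote}
Property $(P_{h-1})$ is the claim. For $(P_0)$, replace each walk up to its last covariate of grade $0$ by the dummy covariate.

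Assume $(P_{j-1})$, and remove repeated environments within each walk. Walk $i$ begins with a rising part that ends in a lift $w_i$ of grade $j$. We call this part its head. All later vertices have grade at least $j$. Form the graph on the vertices of grade $j$ of the two walks, in which an environment is joined to the covariates it contains. Within a component one can travel without lifts. Let $C_i$ be the component of $w_i$.

Raise the covariates of all other components to grade $j+1$. The only environments on the walks whose grades change belong to those components, and they are entered from raised covariates. So the walks stay valid and gain no lifts. Now all their vertices of grade $j$ lie in $C_1\cup C_2$. Let $z_i$ be the last such vertex of walk $i$, which is a covariate, and let $T_i$ be the part after it. Lifts in the heads have grade at most $j$, so they differ from all later lifts.

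If one of $z_1,z_2$ lies in $C_1$ and the other in $C_2$, join the heads to $T_1$ and $T_2$ inside these components. This gives $(P_j)$, and it includes the case $C_1=C_2$.

Otherwise we may assume that $z_1,z_2\in C_2\ne C_1$. Let $E$ be the part of walk $1$ strictly between its last vertex in $C_1$ and its next vertex of grade $j$, which lies in $C_2$. The vertices of $E$ have grade above $j$. There are two cases.

\emph{Some environment of $E$ contains a covariate of some $T_i$.} Continue the first head through $C_1$, along $E$ to that environment, and from that covariate along $T_i$. Continue the second head through $C_2$ to $z_{3-i}$ and along $T_{3-i}$. The lifts of $E$, $T_1$ and $T_2$ are distinct, so the new walks are independent. They satisfy $(P_j)$.

\emph{No environment of $E$ does so.} Continue the first head through $C_1$, $E$ and $C_2$ to $z_1$ and along $T_1$. Continue the second through $C_2$ to $z_2$ and along $T_2$. Give grade $j$ to the covariates of $E$, and grade $0$ to those on neither new walk. The covariates of $T_1$ and $T_2$ keep their grades. Every environment of $E$ now has grade $j$, so $E$ contains no lifts, and $(P_j)$ holds.
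\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coord}]
By Lemma~\ref{lem:reduce}, it suffices for each loss to bound the modulus by $O(t_h)$ and to construct a test pair with separation at least $ct_h$.

\medskip
\emph{Lower bound for the set.} Take an anchored chain of length $h\ge1$. Let $v\in\R^p$ have $v_{x_j}=t_j$ and all other entries zero. Put
\begin{align*}
q_{u_1}&=\|P_{u_1}\beta\|^2,& q'_{u_1}&=q_{u_1}-\delta,\\
q_w&=\|P_w(\beta-v)\|^2-\delta,& q'_w&=q_w+\delta,\\
q_{u_j}&=\|P_{u_j}\beta\|^2-2\beta_{x_{j-1}},& q'_{u_j}&=q_{u_j}\qquad(j\ge2),
\end{align*}
and $q_u=q_u'=\|P_u\beta\|^2-1$ for the other environments. We have $\|P_wv\|^2\le\delta=\|P_{u_1}v\|^2$ and $\|P_{u_j}v\|^2=(1+o(1))t_{j-1}$. So $0$ solves the first system and $v$ solves the second. As $q_w'\ge0$, it follows that $v\in\B'$. Any solution of the first system has $\beta_{x_1}=0$, then $\beta_{x_2}=0$, and so on. Hence $d(v,\B)\ge t_h$.

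\medskip
\emph{Lower bound for a point.} Let $h=h_{\pt}\ge1$. By Lemma~\ref{lem:rise}, take two independent rising walks to a covariate $x^*$ of grade $h$. We may assume that each begins with a lift, and that covariates on neither walk have grade $0$. Put $v_x=t_{\ell(x)}$ for covariates on the walks, and $v_x=0$ for the others. For the dummy covariate set $v_0=\delta$, and let $\beta_0$ stand for the constant $0$ in the first system and $\delta$ in the second.

For an environment $u$ on a walk, let $M_u$ be the set of its covariates of grade $\ell(u)$. With a constant $\Lambda$ to be chosen, put
$$Q_u(\beta)=|M_u|^{-1}\|P_u\beta\|^2+\Lambda\sum_{x,x'\in M_u}(\beta_x-\beta_{x'})^2.$$
Then $Q_u(v)=(1+o(1))t_{\ell(u)}^2$. Both systems are given by
$$q_u(\beta)=\begin{cases}
Q_u(\beta)-2\beta_x&\text{if $u$ is a lift of walk 1, entered from $x$},\\
Q_u(v-\beta)-2(v_x-\beta_x)&\text{if $u$ is a lift of walk 2, entered from $x$},\\
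Q_u(\beta)-2t_{\ell(u)}^2&\text{for other $u$ on the walks},\\
\|P_u\beta\|^2-1&\text{otherwise}.
\end{cases}$$
Independence makes this well defined. The point $0$ solves the first system and $v$ solves the second.

Let $\beta$ solve either system, and put $\xi_x=\beta_x/t_{\ell(x)}$ for $x$ on the walks. Induction on the grade gives $|\xi_x|\le C$, with $C$ independent of $\Lambda$ and $\delta$. The same inequalities then give $|\xi_x-\xi_{x'}|\le C\Lambda^{-1/2}$ for $x,x'\in M_u$. This applies to every step $x,u,x'$ that is not a lift, since the walks are rising.

In the first system $\xi_0=0$, and each lift of walk $1$ gives $\xi_{x'}^2\le2p\,\xi_x$. Following walk $1$, we get $|\xi_{x^*}|\le1/3$ for a large $\Lambda$ that does not depend on $\delta$. In the second system $\xi_0=1$, and walk $2$ gives $|1-\xi_{x^*}|\le1/3$ in the same way. The solution sets are at distance at least $t_h/3$.

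If $h=0$ for either loss, the lower bound is the parametric one. Take Gaussian laws with $G^u=P_u$, $\sigma_u=1$ and $\beta^u=P_ub$. Then $\B=\{b\}$, and the testing argument of Lemma~\ref{lem:reduce} applies to $b=0$ and $b=cn^{-1/2}e_1$.

\medskip
\emph{Gradings for the upper bounds.} Given $h$ and bounded sequences $\varepsilon_x\ge0$, let $\ell(x)$ be the least $j\le h$ with $\varepsilon_x=O(t_j)$, or $h+1$ if there is none. Thus $\varepsilon_x\gg t_{\ell(x)-1}$ when $\ell(x)\ge1$. Forbid at most one environment $u^*$ as a lift. Let $U$ be the set of covariates of positive grade that no permitted walk reaches. For an environment $u$ that meets $U$, put
$$\alpha_u=\delta+\max_{x\in S_u\setminus U}\varepsilon_x,\qquad \tau_u=\max_{x\in S_u\cap U}\varepsilon_x,$$
where an empty maximum is $0$. No permitted walk enters $u$. Hence its covariates outside $U$, including the dummy, have grade at most $\ell(u)-2$, or at most $\ell(u)-1$ if $u=u^*$. It follows that
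\begin{equation}\label{eq:gap}
\alpha_u\ll\tau_u^2\quad\text{if }u\ne u^*,\qquad \alpha_u\ll\tau_u\quad\text{if }u=u^*.
\end{equation}
We write $\Delta_U$ for the vector that agrees with $\Delta$ on $U$ and vanishes elsewhere.

\medskip
\emph{Upper bound for the set.} Let $h=h_{\set}$. Suppose that $y'\in\B(\theta')$, that $y$ is the nearest point of $\B(\theta)$, and that $\Delta=y'-y$ has $\|\Delta\|\gg t_h$. Take $\varepsilon_x=|\Delta_x|$ and forbid nothing. By \eqref{eq:mid} and \eqref{eq:gap}, every $u$ that meets $U$ has
$$q_u(y+\Delta_U/2)\le C\alpha_u-c\tau_u^2<0.$$
The other $q_u$ are unchanged by this move. If $U\ne\emptyset$, we have found a point of $\B(\theta)$ nearer to $y'$. So $U=\emptyset$, and some walk reaches a covariate of grade $h+1$.

A shortest such walk is a chain, because an environment that contains a later covariate provides a shortcut. Its length is at least $h+1$. If the length exceeds $h+1$, then $u_1$ anchors the rest of the chain, which contradicts the definition of $h$. Otherwise $\ell(x_j)=j$ for all $j$. Any environment $w\ne u_1$ of grade at most $1$ would be an anchor, so all $w\ne u_1$ have $\|P_w\Delta\|^2\gg\delta$. Lemma~\ref{lem:mid} gives $\|P_{u_1}\Delta\|=O(\delta)$, which contradicts $\ell(x_1)=1$.

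\medskip
\emph{Upper bound for a point.} Let $h=h_{\pt}$, and let $\theta^1,\dots,\theta^N$, $N\le p+1$, be within $\delta$ of each other. Choose $m\in\R^p$ and $y^a\in\B(\theta^a)$ to minimize $\sum_a\|m-y^a\|^2$. The vectors $\Delta^a=m-y^a$ sum to zero. Put $\varepsilon_x=\max_a|\Delta^a_x|$, and suppose that some covariate $x^*$ has grade $h+1$.

View the walks as paths in a network. The lifts into each environment pass through one common arc of capacity $1$, and all other arcs have infinite capacity. An integral flow of value $2$ from $0$ to $x^*$ would give two independent walks, so there is none. By the max-flow min-cut theorem, forbidding at most one lift $u^*$ makes $x^*$ unreachable. Define $U$ with this choice. Then $x^*\in U$, so $A=\{a:\Delta_U^a\ne0\}$ is non-empty.

Let $z^a=y^a+\Delta_U^a$, and let $u$ meet $U$. The $z^a$ agree on $U$. Hence the values $q_u^a(z^a)$ differ from one another by $O(\alpha_u)$, and so do the gradients $\nabla q_u^a(z^a)$. Strong convexity gives
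$$0\ge q_u^a(y^a)\ge q_u^a(z^a)-\ip{\nabla q_u^a(z^a)}{\Delta_U^a}+c\|P_u\Delta_U^a\|^2.$$
Sum over $A$. Since $\sum_{a\in A}\Delta_U^a=0$, we obtain from \eqref{eq:gap} that
$$\sum_{a\in A}q_u^a(z^a)\le C\alpha_u\tau_u-c\tau_u^2\le-\tfrac c2\tau_u^2.$$
If $u\ne u^*$, the terms differ by $o(\tau_u^2)$, so all of them are negative. If $u=u^*$, at least one is negative. Environments that do not meet $U$ are unaffected by the move. Thus $z^a\in\B(\theta^a)$ for some $a\in A$. This point is nearer to $m$ than $y^a$, a contradiction. Hence all $\|\Delta^a\|=O(t_h)$.
\end{proof}

\section{Proof of Theorem \ref{thm:example}}\label{sec:proof2}
For general subspaces we work with Lagrange multipliers. We first set these up for any design and prove Proposition~\ref{prop:general}.

Take at most $p+1$ parameters $\theta^a$ within $\delta$ of each other, whose solution sets have no common point. Subtract a number in $(0,\delta]$ from all $q_u^a$, and let $\B^a$ be the enlarged set where all $q_u^a\le0$. If this number is small enough, then
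$$D=\min_m\max_a d(m,\B^a)$$
is at least half its value for the original sets. It therefore suffices to bound $D$.

Let $m$ be optimal and let $y^a$ be its projection onto $\B^a$. Keep only the $N$ indices with $\|m-y^a\|=D$. By optimality, $m$ lies in the convex hull of these $y^a$. Each system is now strictly solvable, so the Karush--Kuhn--Tucker conditions hold:
\begin{equation}\label{eq:kkt}
m-y^a=\sum_u\lambda_u^ag_u^a,\qquad g_u^a=\nabla q_u^a(y^a)\in V_u,\qquad\lambda_u^a\ge0,\qquad\lambda_u^aq_u^a(y^a)=0.
\end{equation}
Let $\bar y$ be the average of the $y^a$. Put $\Delta^a=\bar y-y^a$ and $\rho_u=\max_a\|P_u\Delta^a\|$. Then $\sum_a\Delta^a=0$ and $\max_u\rho_u\asymp D$. Since the $y^a$ lie on a sphere around $m$,
\begin{equation}\label{eq:pos}
\ip{m-y^a}{\Delta^a}=\frac1{2N}\sum_b\|y^b-y^a\|^2\ge cD^2.
\end{equation}
If $\lambda_u^a>0$, then $q_u^a(y^a)=0$ and $q_u^a(y^b)\le C\delta$ for all $b$. Strong convexity, followed by averaging over $b$, gives
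\begin{equation}\label{eq:loss}
\ip{g_u^a}{y^b-y^a}\le C\delta,\qquad\ip{g_u^a}{\Delta^a}\le C\delta-c\rho_u^2.
\end{equation}
Finally, let $\gamma_u$ and $2G^u$ be the gradient at $\bar y$ and the Hessian of $q_u^a$ for one fixed index. Then for every $a$,
\begin{equation}\label{eq:grad}
g_u^a=\gamma_u-2G^u\Delta^a+O(\delta).
\end{equation}

\begin{lemma}\label{lem:cut}
Let $\Pi$ be a fixed linear map, and put $\alpha_u=\delta+\max_a\|P_u(\Delta^a-\Pi\Delta^a)\|$. The following cannot both hold.
\begin{itemize}
\item[(i)] $\alpha_u\ll D$ for all $u$.
\item[(ii)] Every $u$ with $P_u\Pi\ne0$ has $\alpha_u\ll\rho_u^2$, with at most one exception $u^*$, which has $\alpha_{u^*}\ll\rho_{u^*}$.
\end{itemize}
Consequently, if $0=\rho_{(0)}\le\rho_{(1)}\le\dots\le\rho_{(k)}$ are the ordered values, then
\begin{equation}\label{eq:order}
\rho_{(j+2)}^2=O(\delta+\rho_{(j)})\quad(0\le j\le k-2),\qquad D=O(\delta+\rho_{(k-1)}).
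\end{equation}
\end{lemma}
\begin{proof}
Suppose both hold, and pair \eqref{eq:kkt} with $\Pi\Delta^a$. The left side is positive for every $a$, by \eqref{eq:pos} and (i). The terms with $u\ne u^*$ are non-positive, by \eqref{eq:loss} and (ii). By \eqref{eq:grad} and $\sum_a\Delta^a=0$,
$$\sum_a\ip{g_{u^*}^a}{\Pi\Delta^a}\le-c\rho_{u^*}^2+C\alpha_{u^*}\rho_{u^*}<0.$$
So for some $a$ the remaining term is non-positive too, a contradiction.

Suppose that $\rho_{(j+2)}^2\gg\delta+\rho_{(j)}$. If $\rho_{(j+1)}=O(\delta+\rho_{(j)})$, let $\Pi$ project orthogonally onto the complement of the first $j+1$ subspaces in this order. If not, use the first $j$ subspaces and let $u^*$ be the next one. In both cases (i) and (ii) hold, which is impossible. For the last bound, use the first $k-1$ subspaces and let $u^*$ be the last.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:general}]
From \eqref{eq:order} we get $\rho_{(2j)}=O(t_j)$, and so $\omega_{\pt}(\delta)=O(t_{\lfloor k/2\rfloor})$.

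For the set, use the notation of Lemma~\ref{lem:mid}, with $y$ the point of $\B(\theta)$ nearest to $y'$. Suppose that $\rho_{(j+1)}^2\gg\delta+\rho_{(j)}$, and let $\Pi$ project orthogonally onto the complement of the first $j$ subspaces. By \eqref{eq:mid}, the point $y+\Pi(y'-y)/2$ lies in $\B(\theta)$, and it is nearer to $y'$. Hence $\rho_{(j+1)}^2=O(\delta+\rho_{(j)})$ for all $j$. Together with the last claim of Lemma~\ref{lem:mid}, this gives $\rho_{(2)}=O(t_1)$ if $k\ge2$, and $\rho_{(1)}=O(\delta)$ if $k=1$. Therefore $\omega_{\set}(\delta)=O(t_{k-1})$. Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
\emph{Lower bound.} Let $\eta=\delta^{1/16}$, $s=\beta_1-\beta_3$ and $z=\beta_2-\beta_4$. Put
\begin{align*}
q_1&=s^2,& q_2&=(s-\eta^8)^2-\eta^{16},\\
q_3&=s^2+z^2-s+2\eta^2z,& q_4&=\beta_1^2+\beta_2^2+(1-4\eta^2)\beta_1-\eta^2\beta_2,\\
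q_5&=\beta_3^2+\beta_4^2-\beta_3+\eta^2\beta_4,& q_6&=\beta_3^2+(\beta_5-\eta^3)^2-\eta^6+\beta_3/2,\\
q_7&=\|\beta\|^2-8z.
\end{align*}
Let $q_1'=q_1-\delta$, $q_2'=q_2+\delta$, and $q_u'=q_u$ for $u\ge3$.

The origin solves the first system. It is the only solution, since $q_1$ forces $s=0$, then $q_3$ forces $z\le0$, and then $q_7$ forces $\beta=0$. For small $\eta$ the second system is solved by
$$\beta=\big(\eta^6+\eta^8,\ \eta^4-\tfrac74\eta^6,\ \eta^6,\ \eta^4-2\eta^6,\ \eta^3\big).$$
Indeed $q_1'=q_2'=0$ there, and the leading terms of $q_3,\dots,q_7$ are $-\eta^8/2$, $-\eta^8/4$, $-\eta^8$, $-\eta^6/2$ and $-\eta^6$. So this is a test pair.

Any solution of the second system has $s=\eta^8$, and so $\eta^2z\le\eta^8/2$ by $q_3\le0$. The inequality $q_4+q_5\le0$ gives
$$4\eta^2\beta_3\ge(1-4\eta^2)s-\eta^2z\ge\eta^8/4.$$
Thus $\beta_3\ge\eta^6/16$. Now $q_6\le0$ gives $(\beta_5-\eta^3)^2\le\frac{31}{32}\eta^6$, and hence $\beta_5\ge\eta^3/64$. The separation is at least $\delta^{3/16}/64$, and Lemma~\ref{lem:reduce} gives the lower bound.

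\medskip
\emph{Upper bound.} We return to the notation of \eqref{eq:kkt}--\eqref{eq:grad}. Put $t=\sqrt\delta$, and suppose that $D\gg\delta^{3/16}$, that is,
\begin{equation}\label{eq:big}
D^4\gg t^{3/2}.
\end{equation}
We show that the large terms in \eqref{eq:kkt} have only one degree of freedom, and that this is impossible.

\emph{Step 1: four cases.} By \eqref{eq:order}, $\rho_{(2)}=O(t)$ and $\rho_{(4)}=O(\sqrt t)\ll D$. The set $L=\{u:\rho_u=O(\sqrt t)\}$ therefore has at least four members, and their subspaces do not span $\R^5$. Any two of $V_3,V_4,V_5$ span $e_5^\perp$. Hence $L$ is one of
$$\{1,2,3,4,5\},\qquad\{1,2,3,6\},\qquad\{1,2,4,6\},\qquad\{1,2,5,6\}.$$
In each case the span is a hyperplane that contains none of the other subspaces. So $\rho_u\asymp D$ for $u\notin L$.

\emph{Step 2: normalization.} Let $T=\{u:\rho_u=O(t)\}$, and put
$$\mathcal E^a=\ip{m-y^a}{\Delta^a}-\sum_{u\notin T}\lambda_u^a\ip{g_u^a}{\Delta^a},\qquad F_u^a=\lambda_u^ag_u^a/\mathcal E^a.$$
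For $u\notin T$ we have $\rho_u^2\gg\delta$. By \eqref{eq:pos} and \eqref{eq:loss}, all contributions to $\mathcal E^a$ are non-negative, $\mathcal E^a\ge cD^2$, and $\lambda_u^a/\mathcal E^a=O(\rho_u^{-2})$ for $u\notin T$. From \eqref{eq:kkt},
\begin{equation}\label{eq:balance}
\sum_uF_u^a=O(1/D),\qquad\sum_{u\in T}\ip{F_u^a}{\Delta^a}=1.
\end{equation}
For $u\notin T$ and all $a,b$ we also have
\begin{equation}\label{eq:force}
F_u^a=O(\rho_u^{-2}),\qquad F_u^a=(\lambda_u^a/\mathcal E^a)\gamma_u+o(1/t),\qquad\ip{F_u^a}{\Delta^b}=O(1).
\end{equation}
The second estimate follows from \eqref{eq:grad}. For the third, the numbers $\ip{F_u^a}{y^b-y^a}$ are bounded above by \eqref{eq:loss}, and their average over $b$ is at least $-1$. So they are bounded, and $\Delta^b=\Delta^a-(y^b-y^a)$.

Call a quantity \emph{negligible} if it is $o(1/t)$. By \eqref{eq:big}, $D^{-2}$ is negligible, and hence so is $F_u^a$ for $u\notin L$. Fix $a$, drop it from the notation, and write
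$$F_1+F_2=\mu(e_1-e_3),\qquad F_3=\nu(e_1-e_3)+\chi(e_2-e_4),\qquad F_6=\varphi e_3+\psi e_5.$$
Put $\zeta=\mu+\nu$. Since $F_7=O(D^{-2})$, the first part of \eqref{eq:balance} gives, up to errors $O(D^{-2})$,
\begin{equation}\label{eq:param}
\psi=0,\qquad F_4=-\zeta e_1-\chi e_2,\qquad F_5=(\zeta-\varphi)e_3+\chi e_4.
\end{equation}

\emph{Step 3: one degree of freedom.} We claim that
\begin{equation}\label{eq:line}
(F_1^a+F_2^a,F_3^a,F_4^a,F_5^a,F_6^a)=\kappa_aW+o(1/t),
\end{equation}
where the $\kappa_a$ are scalars and $W$ is a fixed element of $V_1\times V_3\times\dots\times V_6$ whose entries sum to zero. By \eqref{eq:param}, it suffices to find three fixed independent linear forms in $(\nu,\chi,\zeta,\varphi)$ that are negligible. In three cases they come from the environments outside $L$:
\begin{itemize}
\item for $L=\{1,2,3,6\}$ they are $\zeta$, $\chi$ and $\varphi$;
\item for $L=\{1,2,4,6\}$ they are $\nu$, $\chi$ and $\zeta-\varphi$;
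\item for $L=\{1,2,5,6\}$ they are $\nu$, $\chi$ and $\zeta$.
\end{itemize}

Let $L=\{1,\dots,5\}$, so that $\varphi=O(D^{-2})$. The span of any two of $V_1,\dots,V_5$ contains $V_1$, and so $\rho_1=O(t)$. Put
$$H=\max_b|\Delta_3^b|,\qquad Z=\max_b|\Delta_2^b-\Delta_4^b|.$$
If $H\ll D^2$, then $\Pi\beta=\beta_5e_5$ and $u^*=7$ contradict Lemma~\ref{lem:cut}. Hence $H\ge cD^2\gg t$, and so $\rho_4,\rho_5\ge cD^2$.

Next take $\Pi\beta=(\beta_3,\beta_4,\beta_3,\beta_4,\beta_5)$. Then $P_u\Pi=0$ for $u\le3$, $\alpha_5=\alpha_6=\delta$, and all $\alpha_u=O(\delta+\rho_3)$. If $\rho_3\ll D^2$, this contradicts Lemma~\ref{lem:cut} with $u^*=4$. Hence $\rho_3\ge cD^2$. It follows that $Z\ge cD^2$ and $T=\{1,2\}$.

Pair the first part of \eqref{eq:balance} with each $\Delta^b$ and use \eqref{eq:force}. This gives $|\mu|\rho_1=O(1)$. The third estimate of \eqref{eq:force}, for $u=3$ and for $u=5$, then gives
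$$|\chi|Z\le C(1+|\nu|\rho_1)\le C(1+|\zeta|t),\qquad|\zeta|H\le C\big(1+(|\chi|+D^{-2})\sqrt t\big).$$
Combining these,
$$|\zeta|t\le C\frac{t}{D^2}+C\frac{t^{3/2}}{D^4}(1+|\zeta|t).$$
By \eqref{eq:big}, $|\zeta|t\to0$, and then $\chi=O(D^{-2})$. So $\zeta$, $\chi$ and $\varphi$ are negligible, which proves \eqref{eq:line}.

\emph{Step 4: signs.} Environments $1$ and $2$ are both in $T$ or both outside it. Let $W_T$ be the sum of the entries of $W$ that belong to $T$. Each entry of the error in \eqref{eq:line} lies in the corresponding $V_u$. The second part of \eqref{eq:balance} therefore gives
\begin{equation}\label{eq:sign}
\kappa_a\ip{W_T}{\Delta^a}=1+o(1)\qquad\text{for every }a.
\end{equation}
In particular $W_T\ne0$ and $|\kappa_a|\ge c/t$. The entries of $W$ sum to zero, so some entry outside $T$ is non-zero. It is not the first: if $1,2\notin T$, then \eqref{eq:force} gives $\|F_1^a\|+\|F_2^a\|=O(1/\rho_1)$, because $V_1$ is a line, and this is negligible.

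So $W$ has a non-zero entry $W_u$ for some $u\in\{3,\dots,6\}\setminus T$. By \eqref{eq:force} and \eqref{eq:line},
$$\kappa_a\|W_u\|^2=(\lambda_u^a/\mathcal E^a)\ip{\gamma_u}{W_u}+o(1/t).$$
Since $\gamma_u$ does not depend on $a$, all $\kappa_a$ have the same sign. By \eqref{eq:sign}, the numbers $\ip{W_T}{\Delta^a}$ are then all positive or all negative. This contradicts $\sum_a\Delta^a=0$.

Hence $\omega_{\pt}(\delta)=O(\delta^{3/16})$, and Lemma~\ref{lem:reduce} gives $r_{\pt}(n)=O(n^{-3/32})$.
\end{proof}

\end{document}
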